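\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{d_{\rm KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\creg}{c_{\rm reg}}

\title{A short proof of variational posterior contraction for\\ structurally sparse Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spike-and-slab group lasso (SS-GL) and group horseshoe (SS-GHS) priors prune whole nodes of a Bayesian neural network. Jantre, Bhattacharya and Maiti stated contraction rates for the resulting variational posteriors. We give one short proof for both priors. It compares two joint laws of the data and the weights, and it needs no tests, no lower bound on prior mass and no analysis of the exact posterior. For SS-GHS it covers every Lipschitz activation. For SS-GL it covers a class that contains ReLU, SiLU and the other usual activations. Some restriction is necessary there: we show by a counterexample that the stated SS-GL rate is false for general Lipschitz activations, although consistency still holds.
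\end{abstract}

\section{Introduction}
Sparse Bayesian neural networks (BNNs) can be obtained by selecting edges \cite{CA,BSC} or nodes \cite{JBM1}. For node selection, Jantre, Bhattacharya and Maiti \cite{JBM} combine a Dirac spike with a group lasso or a regularized group horseshoe slab. Their main results, Theorems 1 and 3 of \cite{JBM}, give the Hellinger contraction rate of the mean-field variational posterior under each prior.

Their argument builds tests from a Hellinger entropy bound. Then, separately for each prior, it bounds the mass outside a sieve, the mass of a Kullback--Leibler (KL) neighborhood and the variational gap. Several further steps are taken from \cite{JBM1}.

We use one observation instead. The expected variational objective is the KL divergence between two joint laws of the data and the weights: the actual one, and the one postulated by the Bayesian model. So an event that is exponentially unlikely under the model is also unlikely in fact. Under the model, a network far from the truth has a large likelihood ratio. Under the truth, no sparse network does. Hence the variational posterior stays near the truth.

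\subsection{Related Work}
\noindent\textbf{Variational contraction.} The general theory of Zhang and Gao \cite{ZG} assumes tests, prior mass and a good member of the variational family. Ohn and Lin \cite{OL} remove the prior mass condition and keep the tests. Theirs is the shortest earlier route we know for an untempered likelihood. Ray and Szab\'o \cite{RS} transfer exponential bounds from the exact posterior to the variational one. Tempering removes the need for tests \cite{AR,CA,CE,NWA}, but it changes the estimator and so does not give the theorems of \cite{JBM}.

\medskip
\noindent\textbf{Sources of the ingredients.} The divergence between joint laws goes back to Barron \cite{Barron}; see also Zhang \cite{Zhang}. Pairing the square root of the likelihood ratio with a bound on its maximum is an idea of Walker and Hjort \cite{WH}, and a sieve version appears in \cite{Mix}. A narrow Gaussian around a best approximation is the usual variational candidate \cite{AR,CA,BSC,JBM1}. Our count of activation patterns follows \cite{BMM,BHLM}. What we add is their combination in this setting, and the counterexample.

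\subsection{Our Contributions}
\begin{itemize}
\item We prove the SS-GHS theorem by an elementary, self-contained argument (Appendices \ref{app:general} and \ref{app:main}).
\item The same argument, with one additional counting step, proves the SS-GL theorem for a class of activations that includes the two named in \cite{JBM} (Appendix \ref{app:gl}).
\item We show that the SS-GL rate fails under Lipschitz continuity alone, and we prove a slower rate in that generality. The counterexample (Appendix \ref{app:counter}) is not used in the proofs of the theorems.
\end{itemize}

\section{Preliminaries}
\subsection{Bayesian Neural Networks}
We work in the model in which \cite{JBM} proves its theorems. The data $\mathcal D$ consist of $y_i=\eta_0(x_i)+e_i$, $i\le n$, with independent $x_i\sim U[0,1]^p$ and $e_i\sim N(0,1)$. Their law is $P_0^n$, with expectation $\E_0$.

A network has $L\ge1$ hidden layers, widths $k_0=p,k_1,\dots,k_L,k_{L+1}=1$ and activation $\psi$. For $0\le l\le L$ the matrix $W_l$ has $k_{l+1}$ rows $w_{lj}$, one per node, each of length $d_l=k_l+1$ including the bias. Regarding $W_l$ as an affine map, put
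\[
\theta=(W_0,\dots,W_L),\qquad \eta_\theta=W_L\circ\psi\circ W_{L-1}\circ\cdots\circ\psi\circ W_0 .
\]
Let $P_\theta$ be the law of one observation when $\eta_\theta$ replaces $\eta_0$. The log-likelihood ratio and the squared Hellinger distance are
\begin{equation}\label{e:h}
\ell(\theta)=\log\frac{dP_\theta^n}{dP_0^n},\qquad
h^2(\theta)=1-\int\sqrt{dP_\theta\,dP_0}=1-\int e^{-(\eta_\theta(x)-\eta_0(x))^2/8}\,dx .
\end{equation}
We write $\mathcal H_\varepsilon=\{\theta:h(\theta)\le\varepsilon\}$.

\subsection{Variational Inference}
Let $\pi$ be a prior on the weights $\theta$ and latent variables $\varpi$, and let $\mathcal Q$ be a variational family. Up to a term free of $q$, the negative evidence lower bound is
\[
\cL(q)=\KL(q,\pi)-\E_q\ell(\theta).
\]
The variational posterior $\pi^*$ minimizes $\cL$ over $\mathcal Q$, and $\widetilde\Pi^*$ is its $\theta$-marginal. All our results hold for any measurable choice with $\cL(\pi^*)\le\inf_{\mathcal Q}\cL+1$.

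\section{Structured Sparsity: The Two Hierarchical Priors}
\noindent\textbf{Prior:} The indicators $z_{lj}\sim{\rm Ber}(\lambda_l)$ are independent of each other and of the variances $v_{lj}$, and $\lambda_L=1$. Given these, the rows are independent with laws $(1-z_{lj})\delta_0+z_{lj}N(0,v_{lj}I)$. Let $G(a,b)$ be the Gamma law with shape $a$ and rate $b$. The variances are
\begin{align*}
\text{SS-GL:}\quad& v_{lj}=\sigma_0^2\tau_{lj}^2,\qquad \tau_{lj}^2\mid\varsigma^2\overset{\rm ind}{\sim}G(k_l/2+1,\varsigma^2/2),\qquad \varsigma^2\sim G(a_0,b_0);\\
\text{SS-GHS:}\quad& \sigma_0^2/v_{lj}=1/(\alpha_{lj}\beta_{lj}\zeta_a\zeta_b)+1/\creg^2 .
\end{align*}
In the second line $\alpha_{lj}$, $1/\beta_{lj}$, $\zeta_a$ and $1/\zeta_b$ are independent Gamma variables with shape $1/2$ and fixed rates.

\medskip
\noindent\textbf{Variational family:} Under $q\in\mathcal Q$, the pairs $(z_{lj},w_{lj})$ and all the scale variables are independent. Each scale variable is log-normal, and $z_{lj}\sim{\rm Ber}(\gamma_{lj})$ with $\gamma_{L1}=1$. The row $w_{lj}$ is zero if $z_{lj}=0$, and is Gaussian with diagonal covariance otherwise.

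\section{Structurally Sparse BNNs: Contraction Rates}
Let $\xi$ be the minimum of $\|\eta_\theta-\eta_0\|_\infty^2$ over networks in which each $W_l$ has at most $s_l$ nonzero rows, all of Euclidean norm at most $B_l$. The rates of \cite{JBM} involve fixed constants $t_0,t_0',t_0''>0$ through the penalty
\[
\kappa_l=\frac1{t_0''d_l}\quad\text{(SS-GL)},\qquad \kappa_l=\frac1{t_0t_0'}+\frac1{\creg^2}\quad\text{(SS-GHS)}.
\]
With $\omega_l=\kappa_lB_l^2/d_l$, and sums running from $0$ to $L$, put
\begin{align*}
\vartheta_l&=\omega_l-\log\omega_l+2\log n+2L+2\sum_m\log B_m,\qquad r_l=s_ld_l\vartheta_l/n,\\
u&=\log n+\log L+\sum_m\log k_m+\sum_m\log k_{m+1},
\end{align*}
where $\log\creg^2$ is added to $u$ for SS-GHS. Every $u_l$ of \cite{JBM} equals $u$, so the rate there is
\[
\epsilon_n^2=\Big(\sum_l r_l+\xi\Big)(L+1)u .
\]
The quantities $L,k_l,s_l,B_l$ may depend on $n$. We assume the following.
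\begin{enumerate}
\item[A.1] The activation $\psi$ is a fixed Lipschitz function.
\item[A.2] The hyperparameters $\sigma_0,a_0,b_0$ are fixed. The constant $\creg$ is bounded away from zero and at most polynomial in $n$.
\item[A.3] For $l<L$, $-\log\lambda_l=\log k_{l+1}+C_ld_l\vartheta_l$, with the $C_l$ between two positive constants.
\item[A.4] $s_l\ge1$ and $\sum_l\log^+(1/B_l)\le(L+\log n)/2$. The latter holds, for instance, if all $B_l\ge1$.
\end{enumerate}
A.1 and A.2 are as in \cite{JBM}, and A.3 is the choice of inclusion probabilities in its Corollaries 2 and 4. A.4 spells out a normalization left implicit there: without a lower bound on the $B_l$, the number $\epsilon_n^2$ can be negative. We do not need the tail assumptions of \cite{JBM}.

\subsection{Posterior Contraction for SS-GL and SS-GHS}
Call $\psi$ \emph{tame} if there is a $C$ such that, for every integer $N\ge2$, some piecewise polynomial $\psi_N$ with at most $N^C$ pieces and degree at most $N^C$ satisfies $\|\psi-\psi_N\|_\infty\le e^{-N}$.

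ReLU is clearly tame. So is SiLU, $x/(1+e^{-x})$. It is within $e^{-N}$ of ReLU outside $[-2N,2N]$. It is holomorphic and $O(N)$ on unit discs centered in that interval, so Taylor polynomials of degree $O(N)$ on unit subintervals suffice. The same reasoning applies to sigmoid, tanh, softplus and GELU.

In both theorems $M_n$ is any sequence with $M_n\to\infty$ and $M_n\epsilon_n\to0$. Convergence in mean implies the convergence in $P_0^n$-probability asserted in \cite{JBM}.

\begin{theorem}[SS-GL]\label{thm:gl}
Assume A.1--A.4.
\begin{enumerate}
\item[(i)] If $\psi$ is tame, then $\E_0\widetilde\Pi^*(\mathcal H^c_{M_n\epsilon_n})\to0$.
\item[(ii)] Whether or not $\psi$ is tame, $\E_0\widetilde\Pi^*(\mathcal H^c_{M_n\sqrt{\epsilon_n}})\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[SS-GHS]\label{thm:ghs}
Assume A.1--A.4. Then $\E_0\widetilde\Pi^*(\mathcal H^c_{M_n\epsilon_n})\to0$.
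\end{theorem}

Theorem 1 of \cite{JBM} does not assume tameness. If its conclusion is required only for \emph{some} admissible $M_n$, it follows from part (ii), which gives the radius $\epsilon_n^{1/4}$. If it is read as a rate, valid for every admissible $M_n$, it is false.

\begin{proposition}\label{prop:counter}
Fix any SS-GL hyperparameters and let $p=L=1$. There are a $1$-Lipschitz $\psi$ with $\psi(0)=0$, a continuous $\eta_0$, and architectures satisfying A.1--A.4, such that $\epsilon_n\log n\to0$ but $\E_0\widetilde\Pi^*(\mathcal H^c_{\epsilon_n\log n})\ge1/3$ for infinitely many $n$.
\end{proposition}

\subsection{Discussion of the derivation}
Consider two laws of $(\mathcal D,\theta,\varpi)$:
\[
\QQ:\ \ \mathcal D\sim P_0^n,\ \text{then }(\theta,\varpi)\sim\pi^*;\qquad\qquad
\PP:\ \ (\theta,\varpi)\sim\pi,\ \text{then }\mathcal D\sim P_\theta^n .
\]
Then $\KL(\QQ,\PP)=\E_0\cL(\pi^*)$, and one trial distribution shows that this is $o(t_n)$ for a suitable $t_n$. Every event of $\PP$-probability $e^{-ct_n}$ therefore has vanishing $\QQ$-probability. We apply this twice, to learn that $\theta$ is sparse and that $nh^2(\theta)\le\ell(\theta)/2+t_n$. A union bound on $\ell$ over sparse networks ends the proof.

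This replaces the tests and both prior mass computations of \cite{JBM}. Its two variational calculations become one, because every scale variable in either prior is a Gamma variable or the reciprocal of one. The union bound involves the networks only at the $n$ design points, which is what lets us handle the very large weights that SS-GL allows.

\begin{remark}
Under SS-GL the hyperprior on $\varsigma^2$ gives the weights polynomial tails. The proof of Lemma 11 in \cite{JBM} treats these tails as exponential, by replacing $(1+x)^{-a_0}$ with $e^{-a_0x}$ as $x\to\infty$. Proposition \ref{prop:counter} exploits this gap.
\end{remark}

\section{Conclusion}
For both priors, contraction follows from one change of measure, one trial distribution and a count of sparse networks. The priors differ only in how large a weight they make plausible. For SS-GL that size is exponential, and so the shape of the activation matters.

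\section{Limitations and Future Work}
We treat Gaussian regression, a nearly global optimizer and the inclusion probabilities in A.3. We make no claim under the looser growth conditions on $\lambda_l$ listed in the appendix of \cite{JBM}. The best SS-GL rate valid for all Lipschitz activations remains open.

\appendix
\section{General Lemmas}\label{app:general}

\begin{lemma}[Change of measure]\label{lem:change}
For every event $E$,\ \ $\QQ(E)\log(1/\PP(E))\le\E_0\cL(\pi^*)+\log2$.
\end{lemma}
\begin{proof}
Since $d\QQ/d\PP=e^{-\ell}\,d\pi^*/d\pi$, we have $\KL(\QQ,\PP)=\E_0\cL(\pi^*)$. Passing to the indicator of $E$ can only decrease the divergence. The resulting two-point divergence is at least $\QQ(E)\log(1/\PP(E))-\log2$.
\end{proof}

The next estimate is standard; compare \cite{SH}. Fix $A\ge1$ that bounds $|\psi(0)|$ and the Lipschitz constant of $\psi$.

\begin{lemma}[Perturbation]\label{lem:lip}
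Change every weight by at most $\rho$, and change $\psi$ by at most $\rho$ in supremum norm. If the entries of $W_l$ are bounded by $H_l\ge1$ before and after the change, then $\eta_\theta$ changes on $[0,1]^p$ by at most
\[
(L+1)\,\rho\prod_{l=0}^L(2Ad_lH_l).
\]
\end{lemma}
\begin{proof}
Put $F_l=\prod_{m<l}(2Ad_mH_m)$. The original inputs to $W_l$ are bounded by $F_l$, by induction, since $A+Ad_lH_lF_l\le F_{l+1}$. Let $\Delta_l$ be the largest change in these inputs, and $\Delta_{L+1}$ the change in the output. Then $\Delta_0=0$ and
\[
\Delta_{l+1}\le Ad_l(H_l\Delta_l+\rho F_l)+\rho\le Ad_lH_l\Delta_l+\rho F_{l+1}.
\]
Hence $\Delta_l\le l\rho F_l$.
\end{proof}

\section{Requisite Lemmas and Proof of the Rates}\label{app:main}
From now on $n$ is large, and $c,C$ are positive constants that may change from line to line. Put
\[
S=\sum_ls_ld_l,\qquad R=n\Big(\sum_lr_l+\xi\Big),\qquad t_n=M_nRu/\log n .
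\]
By A.2 and A.4,
\begin{equation}\label{e:lower}
\vartheta_l\ge\frac{\omega_l}2+L+\log n+2\sum_m\log^+B_m,\qquad u\ge\frac12\log n+\sum_m\log k_m .
\end{equation}
Since $n\epsilon_n^2=(L+1)Ru$, it follows that
\begin{equation}\label{e:sizes}
S(L+\log n)\le R=o(t_n),\qquad t_n=o(n).
\end{equation}
The number $L+1$, each $d_l$ and the total number of rows are at most $S$, hence $o(n)$.

\begin{lemma}[Variational cost]\label{lem:cost}
For both priors, $\E_0\cL(\pi^*)\le CRu/\log n=o(t_n)$.
\end{lemma}
\begin{proof}
For a nonrandom $q\in\mathcal Q$,
\[
\E_0\cL(\pi^*)\le1+\KL(q,\pi)+\tfrac n2\,\E_q\|\eta_\theta-\eta_0\|_2^2 .
\]
Let $\theta^*$ attain $\xi$, and put $1/\delta=n^2\prod_l(2Ad_l(B_l\vee1))$. Under $q$, switch on exactly the output row and the nonzero rows of $\theta^*$, and give them the laws $N(w^*_{lj},\delta^2I)$. Give the logarithm of each scale variable variance $1/n$. Choose the means of these logarithms so that $V=\log(bY/a)$ is centered for every factor $Y\sim G(a,b)$ of the prior. For SS-GL this gives $\varsigma^2$ the median $a_0/b_0$ and $\tau_{lj}^2$ the median $(k_l+2)b_0/a_0$. We bound the fit, and then the three terms in the chain rule for $\KL(q,\pi)$.

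\emph{Fit.} We have $\|\theta-\theta^*\|_\infty=\delta Z$, where $Z$ is the largest absolute value of at most $n$ standard normals. Lemma \ref{lem:lip} with $H_l=(B_l\vee1)e^{\delta Z}$ gives $\|\eta_\theta-\eta_{\theta^*}\|_\infty\le Ze^Z/n$. Since $\E Z^2e^{2Z}\le Cn$, the fit term is at most $n\xi+C$.

\emph{Indicators.} By A.3 they contribute at most $\sum_{l<L}(-s_l\log\lambda_l+2k_{l+1}\lambda_l)\le CR$.

\emph{Scales.} The conditional prior density of $\log Y$ is
\begin{equation}\label{e:gamma}
\frac{a^ae^{-a}}{\Gamma(a)}\exp\{-a(e^V-1-V)\}.
\end{equation}
Here $c\le a\le n$, so the prefactor is bounded below by Stirling's formula. Under $q$, the variable $V$ is centered Gaussian with variance at most $2/n$. Each factor thus contributes at most $\frac12\log n+a(e^{1/n}-1)+C$. The total is at most $CS\log n\le CR$.

\emph{Slabs.} A coordinate with mean $\mu$ and standard deviation $\delta$ contributes
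\begin{equation}\label{e:slab}
\log(1/\delta)+\tfrac12\E_q\log v_{lj}+\tfrac12(\mu^2+\delta^2)\,\E_qv_{lj}^{-1}-\tfrac12 .
\end{equation}
For both priors, log-normal moments give $\E_q\log v_{lj}\le C\log n$ and $\E_qv_{lj}^{-1}\le C\kappa_l\le C$. Also $\kappa_l\|w_{lj}^*\|_2^2\le d_l\omega_l$. By \eqref{e:lower}, a row that is switched on contributes at most $Cd_l(\vartheta_l+u)$. The total is at most $C(R+Su)\le CRu/\log n$.
\end{proof}

Let $D(\theta)=\sum_{l,j}d_l\mathbf 1\{w_{lj}\ne0\}$ count the weights in nonzero rows. Define
\[
\Theta_n=\{\theta:D(\theta)\le t_n/L,\ \|\theta\|_\infty\le H\},\qquad
H=\begin{cases}e^n&\text{for SS-GL},\\ n(1+\sigma_0\creg)&\text{for SS-GHS}.\end{cases}
\]

\begin{lemma}[Prior tail]\label{lem:tail}
For both priors, $\pi(\Theta_n^c)\le e^{-ct_n}$.
\end{lemma}
\begin{proof}
Let $c>0$ be a lower bound for the $C_l$. Then $k_{l+1}\lambda_le^{cLd_l}\le1$ for $l<L$, so
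\[
\E_\pi e^{cLD}\le e^{cLd_L}\prod_{l<L}(1+\lambda_le^{cLd_l})^{k_{l+1}}\le e^{cLd_L+L}\le e^{CR}.
\]
Thus $\pi(D>t_n/L)\le e^{CR-ct_n}$.

There are at most $n^2$ weights. Under SS-GHS, $v_{lj}\le\sigma_0^2\creg^2$, so each has $\pi(|w|>H)\le2e^{-n^2/2}$. Under SS-GL, a slab weight is the product of three independent factors: $\sigma_0/\varsigma$, a standard normal and a $\chi_{k_l+2}$ variable. With $a=a_0\wedge1$ this gives $\E_\pi|w|^a\le Cn$, so $\pi(|w|>H)\le Cne^{-an}$. Now use \eqref{e:sizes}.
\end{proof}

Write $\eta(\mathbf x)=(\eta(x_i))_{i\le n}$.

\begin{lemma}[Counting]\label{lem:net}
Consider SS-GHS, or SS-GL with tame $\psi$. For every design there is a set $\mathcal V\subset\mathbb R^n$ with $\log|\mathcal V|\le CLt_n\log n$ and the following property. If $\theta\in\Theta_n$ and $\|\eta_\theta(\mathbf x)-\eta_0(\mathbf x)\|_\infty\le n$, then $\|\eta_\theta(\mathbf x)-g\|_\infty\le1/n$ for some $g\in\mathcal V$.
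\end{lemma}
\begin{proof}[Proof for SS-GHS]
Here $H\le n^C$. Round the weights toward zero to multiples of $n^{-C'L}$. For a large constant $C'$, Lemma \ref{lem:lip} shows that the output moves by at most $1/n$. A rounded vector has at most $t_n/L$ nonzero entries, each with at most $n^{CL}$ choices of position and value. So $\log|\mathcal V|\le Ct_n\log n$.
\end{proof}
The SS-GL case is proved in Appendix \ref{app:gl}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gl}(i) and Theorem \ref{thm:ghs}}]
For $g\in\mathbb R^n$ put $\ell(g)=\frac12(\|e\|_2^2-\|y-g\|_2^2)$, so that $\ell(\theta)=\ell(\eta_\theta(\mathbf x))$. Given the design, $e^{\ell(g)}$ has mean one under $P_0^n$. By Markov's inequality and a union bound, $\max_{\mathcal V}\ell\le\log|\mathcal V|+t_n$ with $P_0^n$-probability tending to one. Also $\|e\|_2\le2\sqrt n$ with probability tending to one.

On these two events, let $\theta\in\Theta_n$ have $\ell(\theta)\ge0$. Then $\|y-\eta_\theta(\mathbf x)\|_2\le2\sqrt n$, so Lemma \ref{lem:net} applies. It gives $g\in\mathcal V$ within Euclidean distance $n^{-1/2}$ of $\eta_\theta(\mathbf x)$, whence $\ell(\theta)\le\ell(g)+3$. Therefore
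\begin{equation}\label{e:sup}
\sup_{\Theta_n}\ell\le CLt_n\log n\quad\text{with $P_0^n$-probability tending to one.}
\end{equation}

By \eqref{e:h}, $\E_\PP[e^{-\ell/2}\mid\theta]=(1-h^2)^n\le e^{-nh^2}$. Hence $\PP(nh^2>\ell/2+t_n)\le e^{-t_n}$. Also $\PP(\theta\notin\Theta_n)\le e^{-ct_n}$ by Lemma \ref{lem:tail}. By Lemmas \ref{lem:change} and \ref{lem:cost}, both events have $\QQ$-probability tending to zero. The data have law $P_0^n$ under $\QQ$, so \eqref{e:sup} shows that, with $\QQ$-probability tending to one,
\[
nh^2(\theta)\le\tfrac12\ell(\theta)+t_n\le CLt_n\log n\le CM_n\,n\epsilon_n^2<M_n^2\,n\epsilon_n^2 .
\]
Finally, $\QQ(h>M_n\epsilon_n)=\E_0\widetilde\Pi^*(\mathcal H^c_{M_n\epsilon_n})$.
\end{proof}

\section{Remaining Group Lasso Proofs}\label{app:gl}
\subsection{Proof of Lemma \ref{lem:net} for SS-GL}
We use Warren's bound in the form of \cite[Lemma 17]{BHLM}: if $f_1,\dots,f_m$ are polynomials of degree at most $\Delta$ in $D\le m$ real variables, then the vector $(\mathbf 1\{f_i>0\})_{i\le m}$ takes at most $2(2em\Delta/D)^D$ values.

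Replace $\psi$ by $\psi_N$ with $N=n^2$. Since $\psi$ is continuous, we may take the pieces of $\psi_N$ to be closed on the right. As $L=o(n)$, Lemma \ref{lem:lip} shows that the outputs on $\Theta_n$ move by at most $1/(2n)$. Fix the set of nonzero rows, in at most $n^{t_n}$ ways. This leaves $D\le t_n/L$ variables.

We partition $\mathbb R^D$ layer by layer. Suppose that on a cell the outputs of $W_l$ at all design points are fixed polynomials in $\theta$ of degree at most $n^{C(l+1)}$. For $l=0$ this holds on all of $\mathbb R^D$. Comparing these outputs with the breakpoints of $\psi_N$ involves at most $n^C$ polynomials, so it splits the cell into at most $n^{CLD}$ parts. On each part the supposition holds for $l+1$.

At the last layer, compare the output at $x_i$ with the numbers $\eta_0(x_i)+j/(2n)$, $|j|\le4n^2$, instead. We end with at most $n^{CL^2D}\le n^{CLt_n}$ cells. On a cell containing a $\theta$ as in the lemma, each output lies in a fixed interval of length $1/(2n)$. Put one output vector from each such cell into $\mathcal V$. \qed

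\subsection{Proof of Theorem \ref{thm:gl}(ii)}
Let $F=n^{-1}\sum_i\sqrt{4/3}\,e^{-(y_i-\eta_0(x_i))^2/6}$. A Gaussian integral and \eqref{e:h} show that $F$ has mean $1-h^2(\theta)$ under $P_\theta^n$, and mean $1$ under $P_0^n$. By Hoeffding's inequality,
\[
\PP\big(F>1-h^2+\sqrt{t_n/n}\big)\le e^{-t_n},\qquad P_0^n\big(F<1-\sqrt{t_n/n}\big)\le e^{-t_n}.
\]
By Lemmas \ref{lem:change} and \ref{lem:cost}, $h^2\le2\sqrt{t_n/n}\le2\sqrt{M_n}\,\epsilon_n<M_n^2\epsilon_n$ with $\QQ$-probability tending to one. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
The activation will offer two representations of the truth. An exact one adds up $8m$ random shares, as in additive secret sharing. A noisy one uses only $m$ nodes, with weights of size $e^T$. The noise level is tuned so that the gain from overfitting repays the cost of locating those weights, as at the critical point of Derrida's random energy model \cite{Derrida}. The representation with fewer nodes is then cheaper.

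We use three standard Gaussian facts.
\begin{itemize}
\item A polynomial $X$ of degree at most two in independent Gaussians satisfies $\|X\|_{10}\le C\|X\|_2$, with $C$ absolute \cite[Chapter 5]{Janson}.
\item Of two centered Gaussian vectors, the one whose increments all have the larger variance has the larger expected maximum (Sudakov--Fernique, \cite[Section 7.2]{Vershynin}).
\item The expected maximum of $N$ independent standard normals is $\sqrt{2\log N}-O(1)$.
\end{itemize}

\subsection{One stage of the construction}
We are given a Lipschitz $\eta^-$ on $[0,1]$ and a $1$-Lipschitz $\psi^-$ with compact support in $[0,\infty)$. Asymptotic notation refers to an integer $m\to\infty$ with these two functions fixed. In particular, $\psi^-$ vanishes beyond $m$. Put
\[
n=m^{50},\quad J=m^{10},\quad T=m^{9/2},\quad K=\lceil e^T\rceil,\quad \sigma^2=6T/n,\quad \varepsilon^2=m^{21/4}/n .
\]
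Take $k_1=s_0=8m$, $s_1=1$ and $B_0=B_1=m^2$. Then A.3 gives $\Lambda:=-\log\lambda_0\asymp m^4$, and $n(r_0+r_1)\asymp m^5$.

Let $U_{i\nu}$ $(1\le i\le8m,\ 0\le\nu\le J)$ and $Z(t)$ $(t\in J^{-1}\mathbb Z\cap[K,3K])$ be independent standard normals. Extend $Z$ by linear interpolation. Let $f_i$ interpolate the values $\eta^-(\nu/J)/(8m)+\sigma U_{i\nu}$ at the points $\nu/J$. Put $\eta^+=\sum_if_i$, and extend it as a constant beyond $1$. Define
\[
\phi(m+2i+x)=f_i(x)\ \ (0\le x\le1),\qquad
K\phi(t)=\frac{\eta^+(t/K-1)}m+\sigma Z(t)\ \ (K\le t\le3K).
\]
Let $\phi$ vanish outside $(m,3K+1)$, and interpolate linearly across the remaining gaps. Its \emph{knots} are $m$, $3K+1$ and the points of $J^{-1}\mathbb Z$ in the displayed intervals. Each value of $\phi$ is a nonrandom combination of at most two knot values. Put $\psi^+=\psi^-+\phi$.

With probability tending to one, all the normals are at most $T$ in absolute value. Since $mJ\sigma T\to0$, we then have:
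\begin{itemize}
\item[(a)] $\eta^+$ is $O(1)$-Lipschitz, $\|\eta^+-\eta^-\|_\infty\le n^{-1/6}$, $|Z|\le T$, and $\psi^+$ is $1$-Lipschitz. Moreover, $K\psi^+$ is $1$-Lipschitz on $[K/2,3K]$ and bounded by $1$ on $[K,3K]$.
\end{itemize}
Let $\mathcal A$ be the set of integer pairs $a=(w,b)$ in $[K,K+K/n]^2$, and put $Z_a(x)=Z(wx+b)$. For a network with activation $\psi^+$, let $E_\theta=\{x\in[0,1]:|\eta_\theta(x)-\eta^+(x)|\le6\varepsilon\}$. Two more properties hold with probability tending to one:
\begin{itemize}
\item[(b)] $\int_0^1Z_aZ_{a'}=\frac23\mathbf 1\{a=a'\}+O(1/J)$, uniformly in $a,a'\in\mathcal A$.
\item[(c)] The set of $\theta$ with at most $2m$ nonzero hidden rows and $|E_\theta|\ge1/2$ has prior mass at most $e^{-m^6}$.
\end{itemize}

\noindent\emph{Proof of (b).} Values of $Z$ at distance at least $2/J$ depend on disjoint sets of normals. The integral has mean $2/3$ if $a=a'$. Otherwise its mean lies in $[0,4/J]$, because the two arguments are within $2/J$ only on a set of measure at most $4/J$. The integrand at $x$ is independent of that at $x'$, except for $x'$ in a set of measure $O(1/(JK))$. So the variance is $O(1/(JK))$. By the tenth moment bound, a deviation of $1/J$ has probability $O(J^5/K^5)$. There are at most $K^4$ pairs, and $J^5/K\to0$.

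\medskip
\noindent\emph{Proof of (c).} Fix $\theta$ with at most $2m$ nonzero hidden rows. Draw $r=m^6$ independent uniform points $X_1,\dots,X_r$, one at a time. At step $k$, reveal the at most $4m$ knot values of $\phi$ that determine $\eta_\theta(X_k)$, and the two grid values that determine $\eta^+(X_k)$. Say that a value \emph{involves} $\nu$ if it depends on $(U_{i\nu})_i$. Each step involves at most $8m+2$ indices.

Let $\nu$ be the integer nearest to $JX_k$. Given the past, the probability that $\nu$ was involved earlier is at most $(8m+2)r/J=o(1)$. Suppose it was not. Condition also on $X_k$, on all $U_{i\nu'}$ with $\nu'\ne\nu$, and on the knot values of $\phi$ for step $k$. This determines $\eta_\theta(X_k)$.

Put $\Sigma=\sum_iU_{i\nu}$. Each knot that involves $\nu$ reveals either one $U_{i\nu}$, or $\alpha\Sigma/m+Z(t)$ with $0<\alpha\le1$ and a fresh normal $Z(t)$. At least $4m$ of the $U_{i\nu}$ stay hidden. So $\Sigma$ is conditionally Gaussian with inverse variance at most $1/(4m)+4m/m^2\le5/m$. Its coefficient in $\eta^+(X_k)$ is at least $\sigma/2$. Hence $X_k\in E_\theta$ with conditional probability $O(\varepsilon/(\sigma\sqrt m))=o(1)$.

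For large $m$, uniformly in $\theta$, each step thus lands in $E_\theta$ with conditional probability at most $1/6$. So $\E|E_\theta|^r\le6^{-r}$ and $\Pr(|E_\theta|\ge1/2)\le3^{-r}$. Integrating over the prior and applying Markov's inequality proves (c).

\medskip
Fix a realization satisfying (a)--(c). Choose $K'>3K+1$ so large that, with prior probability at least $1-e^{-2m\Lambda}$, all hidden rows have $\ell_1$ norm at most $K'$. Call $(\psi,\eta_0)$ \emph{compatible} with this stage if $\psi$ is $1$-Lipschitz, $\psi=\psi^+$ on $(-\infty,K']$, and $\|\eta_0-\eta^+\|_\infty\le1/n$.

\subsection{Failure of the rate for compatible pairs}
Since $\eta^+(x)=\sum_i\psi(x+m+2i)$, we have $\xi\le n^{-2}$. Thus $n\epsilon_n^2=O(m^5\log m)$ and $\epsilon_n\log n\le\varepsilon$.

\medskip
\noindent\emph{The prior mass is small.} Suppose $h(\theta)\le\varepsilon$. By \eqref{e:h} and Markov's inequality, $|\eta_\theta-\eta_0|\le5\varepsilon$ on at least half of $[0,1]$. If the hidden rows have $\ell_1$ norm at most $K'$, this gives $|E_\theta|\ge1/2$. The prior probability of more than $2m$ nonzero hidden rows is at most $2^{8m}e^{-2m\Lambda}$. So (c) gives
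\begin{equation}\label{e:small}
\pi(\mathcal H_\varepsilon)\le e^{-m^6}+(2^{8m}+1)e^{-2m\Lambda}=e^{-(2-o(1))m\Lambda}.
\end{equation}

\noindent\emph{The gain from overfitting.} Put $g_a=\sigma Z_a(\mathbf x)$. By Hoeffding's inequality, the design average of $Z_aZ_{a'}$ is within $1/J$ of its integral except with probability $2e^{-m^{12}/2}$. So by (b), outside a set of designs of probability at most $1/n$,
\[
\langle g_a,g_{a'}\rangle=4T\,\mathbf 1\{a=a'\}+O(T/J)\qquad\text{for all }a,a'\in\mathcal A .
\]
Split $\mathcal A$ into $m$ groups, each of size at least $K^2/n^3$. Let $a_j=(w_j,b_j)$ maximize $\langle e,g_a\rangle$ in group $j$, and put $g=\sum_jg_{a_j}$. For a good design, $\|g\|_2^2=4mT+o(1)$. Comparison with independent $N(0,4T-1)$ variables gives $\E_0[\langle e,g_{a_j}\rangle\mid\mathbf x]\ge4T-O(\sqrt T)$. For every design this expectation is nonnegative and $\|g\|_2^2\le n$. Hence
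\begin{equation}\label{e:gain}
\E_0\big[\langle e,g\rangle-\tfrac12\|g\|_2^2\big]\ge2mT-O(m\sqrt T).
\end{equation}

\noindent\emph{A cheap member of $\mathcal Q$.} Define a data-dependent $q$ as follows. Switch on $m$ hidden rows, with means $a_1,\dots,a_m$. Give the output bias mean $0$. These $2m+1$ coordinates have standard deviation $n^{-2}$. The other output weights have mean $K$ and standard deviation $Kn^{-2}$. Take the scales from the proof of Lemma \ref{lem:cost}, with each $\tau^2_{lj}$ multiplied by $K^2$ and $\varsigma^2$ divided by $K^2$.

The indicators contribute $m\Lambda+O(1)$ to $\KL(q,\pi)$. In \eqref{e:gamma}, the rescaling changes $V$ only for the factor $\varsigma^2$, so the scales contribute $O(T+m\log n)$. In \eqref{e:slab}, $\E_q\log v_{lj}=2T+O(\log n)$ and $\E_qv_{lj}^{-1}=O(K^{-2})$. So each of the $2m+1$ narrow coordinates contributes $T+O(\log n)$, and each other one $O(\log n)$. In total,
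\[
\KL(q,\pi)\le m\Lambda+2mT+O(T).
\]

By (a), $K\psi(w_jx+b_j)=\eta^+(x)/m+\sigma Z_{a_j}(x)+O(1/(mn))$. Under $q$, the argument of $\psi$ at an active node leaves $[K/2,3K]$ with probability at most $e^{-K}$, and $K\psi$ is $K$-Lipschitz everywhere. So (a) also gives
\[
\eta_\theta(\mathbf x)-\eta_0(\mathbf x)=g+\rho,\qquad \E_q\|\rho\|_2^2=O(1/n).
\]
Now $\ell(\theta)=\langle e,g+\rho\rangle-\frac12\|g+\rho\|_2^2$. By Cauchy--Schwarz, $\E_0\E_q\ell$ differs from the left side of \eqref{e:gain} by $O(1)$. The terms $2mT$ cancel, and
\[
\E_0\cL(\pi^*)\le m\Lambda+O(T)=(1+o(1))m\Lambda .
\]
Lemma \ref{lem:change} and \eqref{e:small} give $\E_0\widetilde\Pi^*(\mathcal H_\varepsilon)\le\frac12+o(1)$. For large $m$ this is at most $2/3$ for every compatible pair.

\subsection{Passing to the limit}
Start from $\psi^-=\eta^-=0$ and iterate, indexing the stages by $j$. At each stage take $m_j$ large enough for the bounds above, with $m_{j+1}>K'_j$ and $n_{j+1}^{-1/6}\le1/(2n_j)$. The activations converge to a $1$-Lipschitz $\psi$ with $\psi(0)=0$. The functions $\eta_j^+$ converge uniformly to a continuous $\eta_0$, and
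\[
\|\eta_0-\eta_j^+\|_\infty\le2n_{j+1}^{-1/6}\le1/n_j .
\]
So $(\psi,\eta_0)$ is compatible with every stage, which gives the lower bound $1/3$ at every $n_j$.

For $n_j\le n<n_{j+1}$, use the $k_l,s_l,B_l$ of stage $j$. Then $\xi\le4n^{-1/3}$, $r_0+r_1=O(n^{-9/10}\log n)$ and $u=O(\log n)$. Hence $\epsilon_n\log n\to0$ along the whole sequence. \qed

\begin{thebibliography}{99}
\bibitem{AR} P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48, 2020.
\bibitem{BSC} J. Bai, Q. Song and G. Cheng. Efficient variational inference for sparse deep learning with theoretical guarantee. \emph{NeurIPS}, 2020.
\bibitem{Barron} A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. \emph{Bayesian Statistics 6}, 1998.
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
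\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{CE} I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{J. Mach. Learn. Res.} 26, 2025.
\bibitem{CA} B.-E. Ch\'erief-Abdellatif. Convergence rates of variational inference in sparse deep learning. \emph{ICML}, 2020.
\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JBM1} S. Jantre, S. Bhattacharya and T. Maiti. Layer adaptive node selection in Bayesian neural networks: statistical guarantees and implementation details. arXiv:2108.11000.
\bibitem{JBM} S. Jantre, S. Bhattacharya and T. Maiti. Spike-and-slab shrinkage priors for structurally sparse Bayesian neural networks. arXiv:2308.09104.
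\bibitem{NWA} H. D. Nguyen, J. Westerhout and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.
\bibitem{OL} I. Ohn and L. Lin. Adaptive variational Bayes: optimality, computation and applications. \emph{Ann. Statist.} 52, 2024.
\bibitem{Mix} Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389, 2026.
\bibitem{RS} K. Ray and B. Szab\'o. Variational Bayes for high-dimensional linear regression with sparse priors. \emph{J. Amer. Statist. Assoc.} 117, 2022.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WH} S. Walker and N. L. Hjort. On Bayesian consistency. \emph{J. R. Stat. Soc. B} 63, 2001.
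\bibitem{ZG} F. Zhang and C. Gao. Convergence rates of variational posterior distributions. \emph{Ann. Statist.} 48, 2020.
\bibitem{Zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\end{document}
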